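# Ex-post Stability Determines the Payoff Allocation in Large Renewable Energy Aggregations with Local Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khazaei and Zhao showed that an aggregation of renewable power producers (RPPs) is stable for every realization if all deviations are settled at the real-time price faced by the aggregator. We prove a converse and determine its range up to a constant factor. We consider one settlement period and assume that, given the weather, the deviations of the $N$ RPPs are independent, lie in $[-1,1]$, and have densities of uniformly bounded variation. For large $N$, the following holds outside an event of probability at most $2^{1-N}$. If the size of the net deviation is above a constant multiple of $N^{3/2}2^{-N}$, their allocation is the only one in the core. If it is below a smaller multiple, and the two real-time prices differ, the core contains an allocation under which every RPP strictly gains. Thus every ex-post stable mechanism, including the nucleolus, agrees with their formula with probability $1-O(N2^{-N})$, and this rate is optimal.

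## I. Introduction

Wind and solar producers sell power before they know how much they will generate. When several of them are settled as one participant, surpluses offset shortfalls and the group saves on imbalance charges. A payoff allocation mechanism (PAM) divides the group's revenue. It is ex-post stable, or in the core, if no subgroup could have earned more on its own, whatever the realized generation.

The main theorem of Khazaei and Zhao [1] states that one closed-form PAM is budget balanced, individually rational, fair, free of exploitation, and in the core. This PAM is one-sided: an RPP that deviates in the same direction as the aggregation gains nothing from membership. Many small examples have other core allocations. One may therefore hope for a stable PAM that shares the savings more evenly or creates different incentives.

In this paper, we determine how much room there is for such a PAM. The deviations may be correlated through the weather. Given the weather, we require them to be independent and bounded, with densities of uniformly bounded variation. Under this assumption, for large $N$ and up to exponentially unlikely exceptions, we show the following.

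- Once the size of the net deviation exceeds a constant times $N^{3/2}2^{-N}$, an allocation has the five properties *if and only if* it is the one in [1]. Moreover, an allocation that is stable up to an error $\varepsilon$ is within Euclidean distance $100\varepsilon$ of a settlement at a single price.
- The order of this threshold is exact. Below a smaller constant times $N^{3/2}2^{-N}$, a stable allocation can give every RPP a fixed fraction of the price spread on its deviation.

Section II reviews earlier work, and Section III sets up the model. Section IV proves uniqueness, and Section V proves that the threshold is of the right order. Section VI gives consequences for mechanism design, and Section VII concludes.

## II. Related Work on the Uniqueness of Stable Payoff Allocations

It is proved in [1] that every *competitive* payoff vector has the closed form proposed there. This does not settle which other vectors are in the core. The contract game induced by that PAM is studied in [2]. In [3], the nucleolus of the same game is compared with the Shapley value and a proportional rule, and it is the only one of the three that is always stable. In [4], the nucleolus and the closed form are among six mechanisms compared on a game summed over many periods.

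After subtracting stand-alone payoffs, our game is a glove market. A subclass of glove markets in which the core equals the set of competitive outcomes is identified in [5], along with examples where the two differ. For linear production games, such an equality is known under replication, with conditions on the data [6], [7], and when there are enough players of each type [8]. The idea of determining a core allocation from coalitions whose constraints must be tight comes from this literature. In our model, almost surely no two RPPs have the same type, so those results do not apply.

The scale $\sqrt N2^{-N}$ is familiar from random number partitioning [9], where any fixed number of the best partitions behave asymptotically like independent samples [10]. We need to control order $N$ coalitions at once, with exponentially small exceptions. For this we combine the trace method with standard net arguments [11]. The construction in Section V is related in spirit to the spread representations of [12].

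## III. Problem Formulation

### A. Aggregation in a Two-Settlement Market

We use the market model of [1]. RPP $i\in\mathcal N=\{1,\dots,N\}$ commits $c_i$ at the day-ahead price $p^f$ and generates $x_i$. Its deviation is $d_i=x_i-c_i$. For any vector $u$, write $u(T)=\sum_{i\in T}u_i$. The net deviation is $D=d(\mathcal N)$.

Shortfalls are bought at $p^{r,b}$ and surpluses are sold at $p^{r,s}$, with spread $\Delta=p^{r,b}-p^{r,s}\ge0$. Prices may depend on the realization, but all coalitions face the same prices. A coalition $T$ can earn

$$v(T)=p^fc(T)+\min\{p^{r,s}d(T),\ p^{r,b}d(T)\}.$$

In particular, RPP $i$ alone earns $P_i^{sep}=v(\{i\})$.

### B. Payoff Allocation and the Core

The five properties of a payoff vector $P$ considered in [1] are:

1. *Budget balance:* $P(\mathcal N)=v(\mathcal N)$.
2. *Individual rationality:* $P_i\ge P_i^{sep}$ for all $i$.
3. *Fairness:* $d_i=d_j$ implies $P_i-p^fc_i=P_j-p^fc_j$.
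4. *No-exploitation:* $d_i=0$ implies $P_i=p^fc_i$.
5. *Stability:* $P(T)\ge v(T)$ for all $T$.

The *core* is the set of vectors satisfying 1) and 5). The *$\varepsilon$-core* is the set of budget balanced vectors with $P(T)\ge v(T)-\varepsilon$ for all $T$. Theorem 1 of [1] states that 1)–5) always hold for

$$P_i^*=p^fc_i+p^*d_i,\qquad p^*=\begin{cases}p^{r,s}&\text{if }D>0,\\ p^{r,b}&\text{if }D<0,\end{cases}\tag{1}$$

with any $p^*\in[p^{r,s},p^{r,b}]$ when $D=0$.

### C. The Model of Uncertainty

**Assumption 1.** There is a random element, called the weather, conditionally on which $d_1,\dots,d_N$ are independent, lie in $[-1,1]$, and have densities of total variation at most $\kappa$ on $\mathbb R$.

The conditional laws need not be identical or centered. Any unimodal density on $[-1,1]$ with peak at most $\kappa/2$ is allowed, such as a suitable truncated normal. Atoms are excluded.

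In the proofs we condition on the weather. Constants and $o(\cdot)$ terms depend only on $\kappa$, and $N$ is large in terms of $\kappa$. The constant $C$ may change between lines. The event $D=0$ is null. Replacing $(d,p^{r,s},p^{r,b})$ by $(-d,-p^{r,b},-p^{r,s})$ preserves the game and the assumption, so it suffices to treat $D>0$.

Each conditional density $g$ satisfies

$$\|g\|_\infty\le\kappa,\qquad \|g(\cdot+u)-g\|_1\le\kappa|u|.\tag{2}$$

Unlabelled norms are Euclidean or operator norms. We use three facts.

- **(F1)** If $\ell$ coalitions have linearly independent indicator vectors, their total deviations have a joint density bounded by $\kappa^\ell$. To see this, condition on all coordinates outside a nonsingular $\ell\times\ell$ submatrix, whose determinant is a nonzero integer.
- **(F2)** If a vector has independent coordinates with densities bounded by $\kappa$, its orthogonal projection onto any $\ell$-dimensional subspace has density at most $(C\kappa)^\ell$ [13, Theorem 1.1].
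- **(F3)** There is an absolute $\beta>0$ such that, for large $n$ and $\ell\le\beta n$, an $n\times(\ell+1)$ matrix $U$ of independent uniform signs satisfies $\|U^\top U/n-I\|\le1/6$ with probability at least $1-2e^{-\beta n}$ [11, Theorem 4.6.1].

## IV. Uniqueness of the Payoff Allocation in the Core

We first identify coalitions whose total payoff is fixed by stability.

**Lemma 1.** Let $D>0$, let $P$ be in the $\varepsilon$-core, and put $y=P-P^*$. Then $|y(T)|\le\varepsilon$ whenever $0\le d(T)\le D$.

*Proof.* Both $T$ and its complement have nonnegative total deviation, so (1) pays each of them exactly its value. Hence $y(T)\ge-\varepsilon$ and $y(\mathcal N\setminus T)\ge-\varepsilon$. These two numbers sum to zero. ∎

For example, let $\varepsilon=0$, $D>0$ and $D\ge\max_id_i$. The lemma gives $y_i=0$ when $d_i\ge0$. When $d_i<0$, the constraint for $\mathcal N\setminus\{i\}$ gives $y_i\le0$. Thus $y=0$. For i.i.d. centered deviations, this elementary argument leaves an event of probability of order $N^{-1/2}$ undecided. We will reduce it to the optimal order $N2^{-N}$.

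### A. The Main Result

Let $\tau_N=N^{3/2}2^{-N}$.

**Theorem 1.** There are $C_0$ and $N_0$, depending only on $\kappa$, such that under Assumption 1 and for $N\ge N_0$, the following holds outside an event of probability at most $2^{-N}$.

If $|D|\ge C_0\tau_N$, then the core is $\{P^*\}$. In particular, $P$ satisfies 1)–5) if and only if $P=P^*$. Moreover, for every $\varepsilon\ge0$, every $P$ in the $\varepsilon$-core can then be written as

$$P_i=p^fc_i+p\,d_i+r_i,\qquad |p-p^*|\le\frac{24\,\varepsilon}{\min\{|D|,1\}},\qquad\|r\|\le100\,\varepsilon.\tag{3}$$

The intuition is a count of equations. Coalition sums near zero are spaced about $\sqrt N2^{-N}$ apart, so Lemma 1 supplies about $N$ equations when $D$ is of order $\tau_N$. We must show that these equations have full rank, although they are all selected by the same $N$ random numbers. The proof occupies the rest of this section.

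We set the last RPP aside and write

$$n=N-1,\qquad a=(d_1,\dots,d_n),\qquad\delta=\sqrt n\,2^{-n}.$$

Then $\tau_N\le n\delta\le2\tau_N$. For $T\subseteq[n]=\{1,\dots,n\}$, let $s_T\in\{\pm1\}^n$ equal $1$ exactly on $T$, and let $\bar s_T=(1,s_T)\in\mathbb R^N$. For an interval $J$, which we call a window, define

$$A(J)=\frac{\delta}{|J|}\sum_{T\subseteq[n]:\ a(T)\in J}\bar s_T\bar s_T^\top.$$

Wide and narrow windows are separated by the length $H$, where

$$m=2\lfloor(\log_2n)/4\rfloor,\qquad H=2^{-\lceil2n/m\rceil}.$$

Thus $\sqrt n/4\le2^m\le\sqrt n$, $\ H=e^{-\Theta(n/\log n)}$, and $2^{-m}4^{-n}\le H^m\le4^{-n}$.

### B. Coalitions in a Wide Window

Split $[n]$ into halves $I_1,I_2$ whose sizes differ by at most one. Call $a$ *regular* if

$$\sum_{i\in I_j}\sin^2(\xi a_i)\ge\beta_0\,n\min\{\xi^2,1\}\qquad\text{for }j=1,2\text{ and }|\xi|\le2^n.\tag{4}$$

**Lemma 2.** For a suitable $\beta_0>0$, the vector $a$ is regular with probability at least $1-16^{-n}$.

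*Proof.* Fix $\xi\ge1$ and a small $\eta>0$. By (2), $\Pr(|\sin(\xi a_i)|\le2\eta)\le C\eta$. The probability that this event occurs for at least half of the indices in $I_j$ is at most $2^{|I_j|}(C\eta)^{|I_j|/2}$. Choose $\eta$ to make this at most $64^{-n}$.

Take a union bound over $j$ and over a grid of spacing $\eta$ in $[1,2^n]$. The function $\sin(\xi a_i)$ is 1-Lipschitz in $\xi$. Hence, with probability at least $1-16^{-n}$, for every $\xi\in[1,2^n]$ at least half of the indices in each $I_j$ have $|\sin(\xi a_i)|\ge\eta$. For $0\le\xi\le1$, use $|\sin(\xi a_i)|\ge\xi|\sin a_i|$. ∎

For regular $a$, we have $2\beta_0n\le\|a\|^2\le n$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $(0,a)^\perp$, and put $\gamma=\sqrt{2n/\pi}/\|a\|$. Then $3/4\le\gamma\le C$.

**Lemma 3.** Let $a$ be regular.

(i) If $T$ is a uniformly random subset of $I_1$, of $I_2$, or of $[n]$, and $|J|\ge H^4$, then $\Pr(a(T)\in J)\le C|J|/\sqrt n$.

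(ii) If $|J|\ge H$ and every point of $J$ is within distance $3$ of $a([n])/2$, then $\|A(J)-\gamma\Pi\|=o(1)$, uniformly in $a$ and $J$.

*Proof.* Let $R=H^{-4}=e^{o(n)}$. Let $s$ be uniform on $\{\pm1\}^n$, and let $Z$ be independent of $s$ with density $(1-\cos Rt)/(\pi Rt^2)$. The characteristic function of $Z$ is $(1-|\xi|/R)_+$. Also, $\Pr(|Z|>u)\le2/(Ru)$, and $\Pr(|Z|\le1/R)$ is a positive absolute constant.

(i) We use $|\cos t|\le e^{-(\sin^2t)/2}$. By Fourier inversion and (4), the density of $Z+\sum_{i\in I_j}s_ia_i$ is at most

$$\int_{-R}^Re^{-\beta_0n\min\{\xi^2,1\}/2}\,d\xi\le C/\sqrt n.$$

Restricting to $|Z|\le1/R$ and enlarging the interval by $1/R$ on each side proves the claim for $I_j$. The claim for $[n]$ follows by conditioning on one half.

(ii) Let $X=s\cdot a$, $\bar s=(1,s)$ and $M(\xi)=\mathbb E[\bar s\bar s^\top e^{\mathrm i\xi X}]$. Put $J'=2J-a([n])\subseteq[-6,6]$. Then

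$$A(J)=\frac{\sqrt n}{|J|}\,\mathbb E[\bar s\bar s^\top\mathbf 1\{X\in J'\}].$$

Replace $X$ by $X+Z$ in the indicator. The indicator can change only if $|Z|>H^2$ or $X$ is within $H^2$ of an endpoint of $J'$. By (i) and the tail bound on $Z$, this has probability $O(H^2)$. The matrix therefore changes by $O(N\sqrt nH)=o(1)$. Fourier inversion now gives

$$A(J)=\frac{\sqrt n}{2\pi|J|}\int_{J'}\int_{-R}^R\Big(1-\frac{|\xi|}R\Big)e^{-\mathrm i\xi t}M(\xi)\,d\xi\,dt+o(1).\tag{5}$$

Let $\xi_0=(\log n)/\sqrt n$. Each entry of $M(\xi)$ is bounded in modulus by the product of $|\cos(\xi a_i)|$ over all but two indices. Hence $\|M(\xi)\|\le Ne^{1-\beta_0n\min\{\xi^2,1\}}$, and the range $\xi_0\le|\xi|\le R$ contributes $o(n^{-1/2})$ to the inner integral.

For $|\xi|\le\xi_0$, put $t_i=\tan(\xi a_i)$ and $b=(1,\mathrm it_1,\dots,\mathrm it_n)$. An entrywise computation gives

$$M(\xi)=\Big(\prod_i\cos(\xi a_i)\Big)\Big(bb^\top+\operatorname{diag}(0,1+t_1^2,\dots,1+t_n^2)\Big).$$

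In this range the product is $e^{-\|a\|^2\xi^2/2}(1+O(n\xi_0^4))$, and $t_i=\xi a_i+O(\xi_0^3)$. Moreover, $\|b\|=O(\log n)$ and $(1-|\xi|/R)e^{-\mathrm i\xi t}=1+O(\xi_0)$. Up to a term that is odd in $\xi$, the integrand in (5) is therefore

$$e^{-\|a\|^2\xi^2/2}\big(I-\xi^2(0,a)(0,a)^\top+o(1)\big),$$

with the error measured in operator norm. The inner integral equals $(\sqrt{2\pi}/\|a\|)(\Pi+o(1))$. Since $|J'|=2|J|$, the claim follows. ∎

### C. Coalitions in a Narrow Window

We next show that a narrow window behaves like an independent sample from a wide one. For $n\delta\le h\le H/2$, define the event

$$E_h=\big\{\|A((h,2h])-A((0,H])\|>1/20\big\}.$$

**Lemma 4.** There is $C_1\ge1$ such that, with $k=h/\delta$,

$$\Pr(E_h)\le N(C_1n/k)^{m/2}+e^{-\sqrt n/4}/k.$$

*Proof.* We write $L$ for any factor bounded by $e^{O(\log^3n)}$. Define

$$\psi=\frac\delta h\mathbf 1_{(h,2h]}-\frac\delta H\mathbf 1_{(0,H]}.$$

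Then $\int\psi=0$, $\int|\psi|\le2\delta$ and $|\psi|\le1/k\le1$. The matrix in the definition of $E_h$ is

$$Q=\sum_{T\ne\emptyset}\psi(a(T))\,\bar s_T\bar s_T^\top.$$

Form $\widetilde Q$ by replacing each number $a(T)$ that lies in $(0,H]$ with a fresh uniform point of $(0,H]$, independently for different $T$. We bound the $m$-th moment of $\widetilde Q$ and then compare it with that of $Q$.

*Step 1: The resampled matrix.* Put $q=h/H$. Given $a$,

$$k\widetilde Q=\sum_{T:\ a(T)\in(0,H]}(B_T-q)\,\bar s_T\bar s_T^\top,$$

where the $B_T$ are independent Bernoulli variables with mean $q$.

Suppose that $a$ is regular. Fix a unit vector $z\in\mathbb R^N$ and let $Y_T=(z\cdot\bar s_T)^2$. Write $z\cdot\bar s_T=z_0+\Lambda_1+\Lambda_2$, where $\Lambda_j$ is the contribution of $I_j$. Then

$$e^{Y_T/24}\le e^{\Lambda_1^2/4}+e^{\Lambda_2^2/4}.$$

For uniform signs, $\mathbb Ee^{\Lambda_j^2/4}\le\sqrt2$. For the $j$-th term, fix $T\cap I_j$ and apply Lemma 3(i) to the other half. This gives

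$$\sum_{T:\ a(T)\in(0,H]}q\,e^{Y_T/24}\le Cq\,2^nH/\sqrt n=Ck.$$

For $|\theta|\le1/48$, it follows that

$$\log\mathbb E\big[e^{\theta kz^\top\widetilde Qz}\mid a\big]\le\sum_{T:\ a(T)\in(0,H]}q\,(e^{\theta Y_T}-1-\theta Y_T)\le C\theta^2k.$$

The unit sphere has a $1/4$-net of size at most $9^N$, and $\|\widetilde Q\|\le2\max|z^\top\widetilde Qz|$ over such a net. Since $k\ge n$, we may take $\theta=\pm\sqrt{n/k}/48$. Summing over the net gives

$$\mathbb E\big[e^{\sqrt{nk}\,\|\widetilde Q\|/96}\mid a\big]\le e^{Cn}.$$

Thus $\sqrt{nk}\,\|\widetilde Q\|/96$ exceeds $Cn+u$ with probability at most $e^{-u}$. As $m\le n$, we obtain $\mathbb E[\|\widetilde Q\|^m\mid a]\le(Cn/k)^{m/2}$.

For arbitrary $a$, we have $\|\widetilde Q\|\le(N/k)(\sum B_T+q2^n)$, and $q2^n=k\sqrt n/H$. A binomial variable with mean $\mu$ has $m$-th moment at most $(\mu+m)^m$. Hence

$$\mathbb E[\|\widetilde Q\|^m\mid a]\le(3N\sqrt n/H)^m\le L4^n.$$

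Using this bound for irregular $a$, and applying Lemma 2, we get

$$\mathbb E\operatorname{tr}\widetilde Q^m\le N(Cn/k)^{m/2}+L4^{-n}.\tag{6}$$

*Step 2: Comparison of the traces.* Expand both traces over tuples $(T_1,\dots,T_m)$ of nonempty sets. A tuple contributes $\mathbb E\prod_j\psi(a(T_j))$, or its resampled version, times the same deterministic coefficient of modulus at most $N^m\le L$. We sum the absolute differences of these expectations, noting that $(2^n\delta)^m\le L$.

Let $\rho$ be the rank of the $m\times n$ incidence matrix of the tuple. If $\rho=m$, the sets are distinct, and the resampled expectation is zero. There are two such cases.

- *Case 1: $\rho=m$, and the columns contain $m+1$ disjoint bases of $\mathbb R^m$.*

  The joint density $f$ of the sums $a(T_j)$ is the convolution of $f_0,\dots,f_m$ and a probability measure. Here $f_j$ is the density of the contribution of the coordinates in the $j$-th basis.

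  By (F1), $\|f_0\|_\infty\le\kappa^m$. Every column of the inverse of a nonsingular $m\times m$ zero-one matrix has $\ell_1$-norm at most $m!$. By (2), translating $f_j$ by at most $H$ along a coordinate axis therefore changes it by at most $\kappa\,m!\,H$ in $L^1$.

  The function $\psi/\delta$ is a difference of two probability densities on $(0,H]$. So the expectation is $\delta^m$ times an average of mixed differences of $f$, with one step of length at most $H$ in each coordinate. Applying the $j$-th difference to the factor $f_j$ bounds it by $\delta^m\kappa^m(\kappa\,m!\,H)^m$. There are at most $2^{nm}$ tuples, so their total is at most $LH^m\le L4^{-n}$.

- *Case 2: $\rho=m$, and the columns do not contain $m+1$ disjoint bases.*

  Remove disjoint bases greedily. All but at most $m^2$ columns then lie in a proper subspace spanned by zero-one vectors. There are at most $2^{m^2}$ such subspaces, and each contains at most half of $\{0,1\}^m$. These tuples thus form a fraction at most $n^{m^2}2^{m^2}2^{-(n-m^2)}\le L2^{-n}$ of all $2^{nm}$ tuples of subsets.

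  By (F1), each expectation has modulus at most $(2\kappa\delta)^m$. The total is at most $L2^{-n}$.

If $\rho<m$, select $\rho$ of the sets whose indicators span all the rows. Call the selection *rich* if each of its $2^\rho$ membership patterns occurs for at least two elements of $[n]$. This holds if every pattern occurs in both halves. So the fraction of $\rho$-tuples of subsets that are not rich is at most

$$2^{m+1}(1-2^{-m})^{\lfloor n/2\rfloor}\le e^{-\sqrt n/3}.$$

- *Case 3: $\rho<m$, and the selection is rich.*

  Write the indicator of any $T_j$ as a combination of the selected indicators. Elements in exactly one selected set show that every coefficient is $0$ or $1$. An element in all selected sets shows that at most one coefficient is $1$. Hence the tuple consists of the selected sets, with repetitions, and there are at most $m^m2^{n\rho}$ such tuples.

  Each selected set has two elements belonging to no other selected set. Conditioning on the remaining coordinates expresses the joint density of the $\rho$ sums as a mixture of product densities. Each factor is a translated convolution of two of the original densities. By (2), it is bounded by $\kappa$ and is $\kappa^2$-Lipschitz.

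  The joint density thus varies by at most $LH$ on $(0,H]^\rho$, and resampling replaces it there by its average. The two expectations differ by at most $LH(2\delta)^\rho k^{-(m-\rho)}$. The total is at most $LH/k$.

- *Case 4: $\rho<m$, and the selection is not rich.*

  A space of dimension $\rho$ contains at most $2^\rho$ zero-one vectors. So there are at most $2^m2^{\rho m}e^{-\sqrt n/3}2^{n\rho}$ such tuples. Bound the factors outside the selection by $1/k$ and apply (F1), whose bound is preserved on $(0,H]^\rho$ by resampling. Both expectations have modulus at most $(2\kappa\delta)^\rho k^{-(m-\rho)}$. The total is at most $Le^{-\sqrt n/3}/k$.

Finally, $2^{-n}\le H/k$ and $H\le e^{-\sqrt n}$. Combining the four cases with (6) gives

$$\mathbb E\operatorname{tr}Q^m\le N(Cn/k)^{m/2}+Le^{-\sqrt n/3}/k.$$

Since $m$ is even, $\operatorname{tr}Q^m\ge\|Q\|^m$. Markov's inequality completes the proof. ∎

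### D. The Core Is a Single Point

*Proof of Theorem 1.* Let $C_2=2^{16}C_1$ and $C_0=64C_2$. We exclude the event that $a$ is irregular. We also exclude $E_h\cap\{0<D\le32h\}$ for each power of two $h\in[C_2n\delta,H/2]$. There are at most $n$ such values of $h$.

The event $E_h$ depends only on $a$. Given $a$, the variable $D=a([n])+d_N$ has density at most $\kappa$. By Lemmas 2 and 4, the excluded events have total probability at most

$$16^{-n}+32\kappa\sum_hh\Pr(E_h)\le16^{-n}+C\delta\big(nN2^{-8m}+ne^{-\sqrt n/4}\big)=o(2^{-N}).$$

The same estimate covers $D<0$ by symmetry.

Now take a remaining realization with $D\ge C_0\tau_N$, so that $D\ge32C_2n\delta$. Choose a power of two $h$ with $2h\le\min\{D,1\}<4h$. Put $t=0$ if $D\le3$, and $t=a([n])/2$ otherwise. Define

$$J_1=t+(h/8,h/4],\qquad J_2=t+(h,2h].$$

Since $|d_N|\le1$, both windows lie in $[0,D]$, and all their points are within distance $3$ of $a([n])/2$.

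We claim that $\|A(J_j)-\gamma\Pi\|\le\gamma/10$ for $j=1,2$. If $|J_j|\ge H$, this follows from Lemma 3(ii). Otherwise $D<1$ and $t=0$. In that case $|J_j|\in[C_2n\delta,H/2]$ and $D\le32|J_j|$, so $E_{|J_j|}$ does not occur. Lemma 3(ii), applied to $(0,H]$, then proves the claim.

The top left entry of $A(J_j)$ is $\delta/|J_j|$ times the number of coalitions in the window, and the top left entry of $\Pi$ is $1$. Thus each window contains a coalition. For every $\bar z=(z_0,z)$ with $z\perp a$, the claim gives

$$\tfrac12\|\bar z\|^2\le\operatorname*{average}_{T\subseteq[n]:\ a(T)\in J_j}(\bar z\cdot\bar s_T)^2\le2\|\bar z\|^2.\tag{7}$$

Let $P$ be in the $\varepsilon$-core and let $y=P-P^*$. Write $(y_1,\dots,y_n)=\lambda a+2z$ with $z\perp a$, and put $z_0=\lambda t+z([n])$. Then

$$y(T)=\lambda(a(T)-t)+\bar z\cdot\bar s_T\qquad\text{for }T\subseteq[n].$$

By Lemma 1, $|y(T)|\le\varepsilon$ in both windows. Taking root mean squares over $J_1$ and over $J_2$, and using (7), we obtain

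$$\|\bar z\|/\sqrt2\le\varepsilon+|\lambda|h/4,\qquad|\lambda|h\le\varepsilon+\sqrt2\,\|\bar z\|.$$

Therefore $|\lambda|h\le6\varepsilon$ and $\|\bar z\|\le4\varepsilon$.

Set $p=p^*+\lambda$ and $r=y-\lambda d$. The bound on $p$ in (3) follows from the choice of $h$. For $i\le n$ we have $r_i=2z_i$. Budget balance gives

$$r_N=\begin{cases}-2z_0-\lambda D&\text{if }D\le3,\\-2z_0-\lambda d_N&\text{if }D>3.\end{cases}$$

In both cases $|r_N|\le80\varepsilon$, so $\|r\|\le100\varepsilon$. This proves (3).

With $\varepsilon=0$, every core allocation equals $P^*$. Conversely, $P^*$ satisfies 1)–5) by [1]. ∎

## V. Sharing the Excess Profit Below the Threshold

In this section, we show that uniqueness fails when the threshold is lowered by a sufficiently large constant factor.

**Theorem 2.** There are $\alpha_0>0$ and $N_0$, depending only on $\kappa$, such that under Assumption 1 and for $N\ge N_0$, the following holds outside an event of probability at most $2^{-N}$.

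If $|D|\le\alpha_0\tau_N$, there is an allocation $P$ that satisfies 1)–5) and

$$P_i\ge P_i^{sep}+\frac{\Delta}{12}|d_i|\qquad\text{for every }i\in\mathcal N.\tag{8}$$

When $\Delta>0$, this allocation differs from $P^*$, because (1) pays exactly $P_i^{sep}$ to each RPP whose deviation has the sign of $D$.

The proof perturbs $d$ so that all very small coalition sums become zero while the other sums keep their signs.

### A. Nearly Balanced Coalitions

We keep $n,a,\delta,s_T$ from Section IV and set $h=\alpha n\delta$, for a small constant $\alpha$. Let $e_S=s_S/\sqrt n$ and $e=(1,\dots,1)/\sqrt n$.

For a family $\mathcal F$ of distinct nonempty subsets of $[n]$, let $G_{\mathcal F}$ be the Gram matrix of the list consisting of $e$ and the vectors $e_S$, $S\in\mathcal F$. We call $\mathcal F$

- *light* if $\sum_{S\in\mathcal F}a(S)^2\le25nh^2$;
- *spread* if $\|G_{\mathcal F}-I\|\le1/6$.

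**Lemma 5.** For sufficiently small $\alpha>0$, with probability $1-e^{-\Omega(n)}$ every light family is spread.

*Proof.* Subfamilies of light families are light. So it suffices to consider families $\mathcal F$ that are not spread but whose proper subfamilies all are. Fix one, of size $\ell$. We claim that the joint density of $(a(S))_{S\in\mathcal F}$ is at most $n(C/\sqrt n)^\ell$.

For $\ell\le2$, this follows from (F1), because the indicators are linearly independent.

Let $\ell\ge3$, and single out one member of $\mathcal F$. Deleting its row and column from $G_{\mathcal F}-I$ leaves a matrix of norm at most $1/6$. Its row splits into two pieces, each contained in the matrix of a proper subfamily, so the row has norm at most $1/3$. The diagonal of $G_{\mathcal F}-I$ is zero, and hence $\|G_{\mathcal F}-I\|\le1/2$.

The indicator of $S$ is $\sqrt n(e_S+e)/2$. All singular values of the $\ell\times n$ incidence matrix are therefore at least $\sqrt{n/8}$, and (F2) proves the claim.

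A ball of radius $5\sqrt n\,h$ in $\mathbb R^\ell$ has volume at most $(Ch\sqrt{n/\ell})^\ell$. So $\mathcal F$ is light with probability at most $n(Ch/\sqrt\ell)^\ell$.

Let $\omega_\ell$ be the probability that a list of $\ell$ independent uniform subsets fails the spread condition. The number of families under consideration is at most $\omega_\ell2^{n\ell}/\ell!$. The failure probability in the lemma is thus at most

$$n\sum_{\ell\ge1}\omega_\ell\,(bn/\ell)^{3\ell/2},\qquad b=(C\alpha)^{2/3}.$$

Multiplying each coordinate by an independent uniform sign preserves the Gram matrix and makes $e$ random as well. By (F3), $\omega_\ell\le2e^{-\beta n}$ for $\ell\le\beta n$.

Choose $\alpha$ so that $b\le\beta/2$. For $\ell\le\beta n$, use $(bn/\ell)^{3\ell/2}\le e^{bn}$. For $\ell>\beta n$, the summand is at most $2^{-\ell}$. The total is $e^{-\Omega(n)}$. ∎

**Lemma 6.** Suppose that every light family is spread. Then there is $w\in\mathbb R^n$ such that, for every $S\subseteq[n]$,

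$$w(S)=0\ \text{ if }|a(S)|\le h,\qquad\frac{w(S)}{a(S)}\in\Big[\frac12,\frac32\Big]\ \text{ otherwise}.$$

*Proof.* Let $\mathcal W$ be the family of nonempty sets with $|a(S)|\le h$. Any $n$ of its members would form a light family, giving $n+1$ independent vectors in $\mathbb R^n$. Thus $|\mathcal W|<n$, and $\mathcal W$ is light.

For a light family $\mathcal F\supseteq\mathcal W$, let $u_{\mathcal F}$ be the vector of least norm satisfying

$$e\cdot u=0,\qquad e_S\cdot u=a(S)\ \ (S\in\mathcal W),\qquad|e_S\cdot u|\le\tfrac12|a(S)|\ \ (S\in\mathcal F\setminus\mathcal W).$$

Since $\mathcal F$ is spread, the equalities have a solution with $e_S\cdot u=0$ on $\mathcal F\setminus\mathcal W$ and squared norm at most $2\sum_{S\in\mathcal W}a(S)^2$. So $u_{\mathcal F}$ exists, is unique, and satisfies $\|u_{\mathcal F}\|^2\le2nh^2$.

Choose $\mathcal F$ to maximize $\|u_{\mathcal F}\|$, and write $u=u_{\mathcal F}$. Let $\mathcal F_0$ consist of $\mathcal W$ and the members of $\mathcal F$ whose inequalities are tight at $u$. By convexity, $u_{\mathcal F_0}=u$. Also,

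$$\sum_{S\in\mathcal F_0}a(S)^2\le4\sum_{S\in\mathcal F_0}(e_S\cdot u)^2\le8\|u\|^2\le16nh^2.$$

Suppose that some nonempty $S\notin\mathcal W$ has $|e_S\cdot u|>|a(S)|/2$. Then $a(S)^2\le4\|u\|^2\le8nh^2$, so $\mathcal F_0\cup\{S\}$ is light. Its feasible set is contained in that of $\mathcal F_0$ and excludes the unique minimizer $u$. Its least norm is therefore larger than $\|u\|$, contradicting the choice of $\mathcal F$.

Hence the inequality holds for all nonempty $S\notin\mathcal W$. Put $w=a-2u/\sqrt n$. Since $e\cdot u=0$, we have $w(S)=a(S)-e_S\cdot u$, which proves the lemma. ∎

### B. An Allocation Under Which Every RPP Gains

*Proof of Theorem 2.* Take $\alpha_0=\alpha/2$. Exclude the null event that two deviations coincide or one vanishes. Properties 3) and 4) then hold automatically. Also exclude the event that $0<D\le h$ and the conclusion of Lemma 5 fails. Conditioning on $a$ shows that its probability is at most $\kappa he^{-\Omega(n)}=o(2^{-N})$.

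Consider a remaining realization with $0<D\le\alpha_0\tau_N\le h/2$. Extend the vector of Lemma 6 by $w_N=-w([n])$, so that $w(\mathcal N)=0$. We claim that every $T\subseteq\mathcal N$ satisfies

$$w(T)=0\qquad\text{or}\qquad w(T)/d(T)\in[1/3,3].\tag{9}$$

If $N\notin T$, this is Lemma 6. Otherwise let $S=\mathcal N\setminus T$, so that $w(T)=-w(S)$ and $d(T)=D-a(S)$. If $|a(S)|\le h$, then $w(T)=0$. If $|a(S)|>h\ge2D$, then both $-w(T)/a(S)$ and $-d(T)/a(S)$ lie in $[1/2,3/2]$. This proves (9).

The second alternative in (9) holds for each individual RPP. Indeed, if $S$ is a singleton or $S=[n]$, then $|e_S\cdot e|\ge1-2/n$. The family $\{S\}$ is therefore not spread, so it is not light, and $|a(S)|>h$.

Define

$$P=P^*+\frac\Delta4\,w.$$

This allocation is budget balanced. By (9), each coalition receives $p^fc(T)+p_Td(T)$ for some $p_T\in[p^{r,s},p^{r,b}]$, which is at least $v(T)$. For an individual RPP, the price lies in $[p^{r,s}+\Delta/12,\ p^{r,b}-\Delta/4]$. This gives (8). The case $D<0$ follows by symmetry. ∎

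## VI. Consequences for Mechanism Design

### A. How Often a Stable PAM Can Differ

**Corollary 1.** Under Assumption 1, for all $N\ge2$,

$$\Pr(\text{the core is not }\{P^*\})\le CN2^{-N}.$$

If in addition $\Delta>0$ and the deviations are i.i.d. with a fixed law of mean zero, this probability is $\Theta(N2^{-N})$ as $N\to\infty$.

*Proof.* By (F2), the density of $D$ is at most $C/\sqrt N$. Theorem 1 gives the upper bound, and enlarging $C$ covers $N<N_0$.

In the i.i.d. case, the local limit theorem for bounded densities [14, Ch. VII] states that the density of $D/\sqrt N$ converges uniformly to a centered normal density. Hence $\Pr(|D|\le\alpha_0\tau_N)=\Omega(N2^{-N})$. Theorem 2 gives the lower bound. ∎

The nucleolus belongs to the core whenever the core is nonempty. Under Assumption 1, the single-period nucleolus studied in [3] therefore equals (1) with probability $1-O(N2^{-N})$.

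A bound on $\kappa$ that is uniform in $N$ cannot be replaced by the mere existence of densities. Let $N$ be even and $d_i=w_i(1-u_i)$, where the $w_i$ are uniform signs, the $u_i$ are uniform on $[0,1/(2N)]$, and all are independent. Then $|d(T)-w(T)|\le1/2$, so (9) holds. With probability $\Theta(N^{-1/2})$ we have $w(\mathcal N)=0$, and $P^*+\operatorname{sign}(D)\Delta w/4$ is then in the core.

### B. Incentives in the Contract Game

In the contract game [2], each RPP chooses its commitment to maximize its expected payoff.

**Corollary 2.** Suppose that Assumption 1 holds with the same $\kappa$ for every admissible commitment vector, and that $\Delta\le\bar\Delta$. Let $P$ be a measurable PAM that is always in the core. Then, for all commitments and all $i$,

$$\mathbb E|P_i-P_i^*|\le C\bar\Delta N2^{-N}.$$

Thus, at a Nash equilibrium under either PAM, no RPP can gain more than $2C\bar\Delta N2^{-N}$ by changing its commitment under the other.

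*Proof.* Every core payoff of RPP $i$ lies between $v(\{i\})$ and

$$v(\mathcal N)-v(\mathcal N\setminus\{i\})\le p^fc_i+\max\{p^{r,s}d_i,\ p^{r,b}d_i\}.$$

Hence $|P_i-P_i^*|\le\Delta|d_i|\le\bar\Delta$, and Corollary 1 gives the first claim. Applying it before and after a unilateral change of commitment gives the second. ∎

## VII. Conclusion

For large aggregations satisfying Assumption 1, we have turned the stability theorem of [1] into a characterization. Apart from exponentially unlikely realizations, its closed form is the only stable allocation above a net deviation of order $N^{3/2}2^{-N}$. Below that order, a positive price spread can be shared among all RPPs. The probability that a stable mechanism has any freedom is $O(N2^{-N})$, and no better rate holds under this assumption.

The results are asymptotic. The constants and $N_0$ produced by the proofs are large, and we do not determine the leading constant of the threshold. Deviations with atoms, and stability imposed only on the sum of many periods, are not covered.
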